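# Jointly Optimal Input Data Collection and Simulation for Ranking and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study fixed budget ranking and selection in which several input data streams and a simulator consume separate budgets at the same time. Wang and Zhou proved that a simplified version of their procedure converges to an approximation of a two-step allocation, which optimizes data collection first and simulation second. We develop a procedure with closed-form updates whose allocation converges almost surely to the exact joint optimum, and whose performance estimator halves the variance caused by input data. The resulting rate exceeds the two-step rate by a factor of up to 3, and this constant is sharp. Under light tails, the new rate is the actual moderate deviations exponent of the adaptive procedure, including for false selection between two close leaders. We prove matching bounds for procedures that use the simulator as a black box. We also remove the approximation from the guarantee for the original procedure.

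## 1 Introduction

**Ranking and selection** (R&S) uses noisy simulation output to find the best of finitely many designs. The fixed confidence formulation prescribes the probability of correct selection (PCS) and economizes on samples. The fixed budget formulation, which is our subject, prescribes the sampling effort and seeks a high PCS. The standard approach is to find the static allocation with the fastest error decay [2, 3] and to design a sequential rule that learns it [4].

A simulator needs input distributions estimated from real data, and more simulation does not reduce the resulting input uncertainty. The works [5, 6] divide one budget between data and simulation, with all data collected first. When data arrive in a stream, the simulator runs under estimates that change over time. The moving average estimator of [7] discards old outputs, which lowers the input variance but raises the simulation variance. For such an estimator and one input budget, [8] poses a joint allocation problem, derives its optimality equations, and tests a sequential rule numerically.

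The closest work is that of Wang and Zhou [1], who allow several input budgets and a continuous parameter space. Their main result, Theorem 4 of [1], describes the limiting allocation of their simultaneous budget allocation (SBA) procedure. It has four limitations:

- The best design's simulation variance is deleted from the rate balance condition.
- The input budgets are optimized without regard to simulation error.
- Pooling outputs generated under outdated estimates doubles the input variance.
- The optimized rate comes from a normal approximation. It is not shown to govern an error probability of the adaptive procedure.

To our knowledge, these gaps remain open. Song and Kim [9] optimize a posterior convergence rate under one shared budget. They obtain $\epsilon$-optimal ratios for a finite parameter set, and consistency for a continuous one.

Two recent results limit what is possible even without input data. With three or more designs, no procedure attains the optimal static exponent at every instance [10]. For normal outputs with unknown variances, a consistent procedure that always learns the optimal ratios has subexponential error [11].

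This paper makes three contributions.

1. We propose efficient simultaneous budget allocation (ESBA). Its allocation converges almost surely to the exact joint optimum, and its estimator is asymptotically normal without the doubled variance (Theorem 3). The gain in rate is strict whenever the inputs matter, and its supremum is a factor of 3 (Theorem 2).
2. We show that the new rate is the exponent of actual error probabilities of ESBA, with matching bounds for other procedures (Theorem 5). The result reaches probabilities as small as $\exp(-T^{1-\epsilon})$ after $T$ stages, for any prescribed $\epsilon>0$. This approaches the barrier in [11].
3. We prove that the original SBA, with no term deleted, converges to its exact two-step target (Theorem 4).

Several ingredients are borrowed. Our estimator is a first-order correction of the control variate type; [12] reuses streaming outputs through likelihood ratios instead. The allocation step is related to Wynn's algorithm [13] and to the game and duality views of pure exploration [14, 15]. Forced exploration with cumulative tracking follows [16]. The lower bounds use a change of measure as in [17]. Small-gap optimality for two designs without input data is studied in [18, 19], and we adapt from [17, 19] the idea of alternatives that make all allocations equally informative.

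Section 2 states the model, Section 3 solves the joint allocation problem, and Section 4 presents ESBA. Section 5 gives the guarantees, Section 6 works through an example, and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem Statement

### 2.1 Basic Setting

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of designs and $\mathcal S$ the finite set of input streams. The input parameter is $\theta=(\theta_s)_{s\in\mathcal S}\in\Theta$, with true value $\theta^c\in\Theta$. A run of design $i$ at $\theta$ returns $X_i(\theta)$, with mean $\mu_i(\theta)$ and variance $\sigma_i^2(\theta)$. Given the past, each new data point or output is a fresh draw from its distribution.

**Assumption 1** (Input data).

1. $\Theta$ is compact and convex, with nonempty interior.
2. Stream $s$ supplies i.i.d. data $\zeta_{s,1},\zeta_{s,2},\dots$. For a known map $D_s$, the vector $D_s(\zeta_{s,1})$ has mean $\theta_s^c$ and finite covariance $\Sigma_s$.

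**Assumption 2** (Simulation output). For each design $i$:

1. $\mu_i(\cdot)$ has a Lipschitz gradient on $\Theta$.
2. $\sigma_i(\cdot)$ is continuous, $\sigma_i(\theta^c)>0$, and $\{X_i(\theta)^2:\theta\in\Theta\}$ is uniformly integrable.

We write $\mu_i,\sigma_i$ for the values at $\theta^c$, and put $\beta_i=\nabla\mu_i(\theta^c)$, with blocks $\beta_{i,s}$. Let $\delta_{ik}=\mu_i-\mu_k$. Unless stated otherwise, the best design $b=\arg\max_i\mu_i$ is unique.

Compared with [1], we add convexity and a nonempty interior, so that estimates can be projected and perturbed within $\Theta$. We do not need bounded outputs, access to score functions, a unique solution of the input allocation problem, or a nonzero effect of every stream.

### 2.2 A Multi-Stage Framework with Several Budgets

As in [1], the streams are partitioned into $\mathcal S_1,\dots,\mathcal S_J$. In each stage, $\mathcal S_j$ has budget $U_j$ and the simulator has budget $M$. A data point from stream $s$ costs $c_s$, and a run of design $i$ costs $d_i$.

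We call each design or stream a *source*. The set $\mathcal A$ of sources splits into the *groups* $\mathcal A_0=\mathcal K$ and $\mathcal A_j=\mathcal S_j$. Put $\kappa_i=d_i/M$, and $\kappa_s=c_s/U_j$ for $s\in\mathcal S_j$. As in the SBA algorithm, budgets are enforced cumulatively. If $\widetilde N_a$ counts all observations of source $a$ through stage $t$, then

$$\sum_{a\in\mathcal A_j}\kappa_a\widetilde N_a\le t+C_0,\qquad j=0,\dots,J, \tag{1}$$

where the constant $C_0$ covers initial samples.

An *allocation* is a vector $w\ge0$ of budget shares that sum to one in each group. The set of allocations is $\mathcal W$. The corresponding sample sizes per stage are $\bar m_i=w_i/\kappa_i$ and $\bar n_s=w_s/\kappa_s$.

## 3 Rate Optimization

### 3.1 Joint Budget Allocation

Let $\mathcal P$ be the set of unordered pairs of designs, and $\mathcal P_b$ the set of pairs containing $b$. For $p=\{i,k\}$, write $\delta_p=\delta_{ik}$, listing $b$ first if $b\in p$, and put

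$$g_{ps}=(\beta_{i,s}-\beta_{k,s})^\top\Sigma_s(\beta_{i,s}-\beta_{k,s}).$$

If every run could be made under the final input estimate, the estimated gap would have asymptotic variance $V_p(w)/t$, where

$$V_p(w)=\sum_{s}\frac{g_{ps}}{\bar n_s}+\frac{\sigma_i^2}{\bar m_i}+\frac{\sigma_k^2}{\bar m_k}=\sum_{a\in\mathcal A}\frac{A_{pa}}{w_a}. \tag{2}$$

Here $A_{ps}=\kappa_sg_{ps}$ for a stream $s$, $A_{pl}=\kappa_l\sigma_l^2\mathbf 1\{l\in p\}$ for a design $l$, and $0/0=0$. Our estimator will recover this variance with streaming data, so we consider

$$z^*=\max_{w\in\mathcal W}z(w),\qquad z(w)=\min_{p\in\mathcal P_b}\frac{\delta_p^2}{V_p(w)}. \tag{3}$$

The function $z$ is continuous, so the maximum is attained, and $z^*>0$. A group is *relevant* if $A_{pa}>0$ for some source $a$ in it and some $p\in\mathcal P_b$. Other groups do not affect $z$.

For weights $\lambda\in[0,\infty)^{\mathcal P}$ and $a\in\mathcal A_j$, define

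$$R_a=\Big(\sum_p\lambda_pA_{pa}\Big)^{1/2},\quad \rho_j=\sum_{a\in\mathcal A_j}R_a,\quad W_a(\lambda)=\frac{R_a}{\rho_j},\quad \phi(\lambda)=\sum_j\rho_j^2, \tag{4}$$

with equal shares when $\rho_j=0$. By the Cauchy–Schwarz inequality,

$$\phi(\lambda)=\min_{w\in\mathcal W}\sum_p\lambda_pV_p(w),$$

and $w$ is a minimizer exactly when it equals $W(\lambda)$ on every group with $\rho_j>0$.

Put $v_p(\lambda)=V_p(W(\lambda))$ and $|\lambda|=\sum_p\lambda_p$, and let $e_p$ be the unit vector of pair $p$. We call $\lambda\ne0$ a *certificate* if it is supported on $\mathcal P_b$ and $\phi(\lambda)\ge\sum_p\lambda_p\delta_p^2/z^*$.

**Lemma 1.** Let $w^*$ be any maximizer in (3).

1. If $\lambda_p>0$ and $h>0$, then $\phi(\lambda+he_p)-\phi(\lambda)\ge h(1+h/\lambda_p)^{-1/2}v_p(\lambda)$.
2. If $\lambda$ is a certificate, then $\lambda_p>0$ and $\delta_p^2/V_p(w^*)=z^*$ for all $p\in\mathcal P_b$. On every relevant group, $\rho_j>0$ and $w^*=W(\lambda)$.
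3. Let $\lambda^{r+1}=\lambda^r+h_re_{p_r}$ be weights with support $\mathcal P_b$ and $h_r>0$. Suppose that $|\lambda^r|\to\infty$, $h_r/\lambda^r_{p_r}\to0$, and $\liminf_r v_{p_r}(\lambda^r)/\delta_{p_r}^2\ge1/z^*$. Then every limit point of $\lambda^r/|\lambda^r|$ is a certificate, and $W(\lambda^r)\to w^*$ on the relevant groups.

Lemma 1 yields the following conditions. For one input budget, equations of this type appear in [8].

**Theorem 1 (Optimality conditions).** Under Assumptions 1–2, the maximizer $w^*$ of (3) is unique on the relevant groups. An allocation is optimal if and only if $\bar m>0$ and the following hold.

1. **(Rate balance)** $\delta_p^2/V_p(w)$ is the same for all $p\in\mathcal P_b$.
2. **(Global balance)** $d_b\bar m_b^2/\sigma_b^2=\sum_{i\ne b}d_i\bar m_i^2/\sigma_i^2$.
3. **(Input balance)** Within each relevant $\mathcal S_j$, the numbers $c_s\bar n_s^2$ are proportional to $\sum_{i\ne b}g_{\{b,i\}s}\,d_i\bar m_i^2/\sigma_i^2$.

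### 3.2 Remark on the Two-Step Allocation

The method of [1] first finds a feasible $n^\circ$ that maximizes $\min_{p\in\mathcal P_b}\delta_p^2/\sum_s(g_{ps}/\bar n_s)$. It then solves

$$z_{\rm SBA}=\max_{\bar m\ge0:\ \sum_i d_i\bar m_i=M}\ \min_{i\ne b}\ \frac{\delta_{bi}^2}{2\sum_sg_{\{b,i\}s}/n_s^\circ+\sigma_i^2/\bar m_i+\sigma_b^2/\bar m_b}. \tag{5}$$

Theorem 4 of [1] concerns an approximation to (5), so the rate of the allocation in that theorem is at most $z_{\rm SBA}$.

**Theorem 2 (Gain over the two-step allocation).** Suppose Assumptions 1–2 hold and $g_{ps}>0$ for some $p\in\mathcal P_b$ and some $s$. Then

$$z_{\rm SBA}<z^*\le3z_{\rm SBA}.$$

The constant 3 cannot be lowered, even with three designs and two streams.

## 4 Multi-Stage Efficient Budget Allocation Procedure

Fix constants $\gamma\in(0,1/10)$, $\alpha\in(0,1]$ and $B>0$, and a closed ball in $\Theta$ with center $\theta^0$ and radius $r_0$.

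### 4.1 Parameter Estimation

Let $\bar\theta_t$ collect the sample means of the $D_s(\zeta_{s,r})$ at the end of stage $t$, and let $\widehat\theta_t$ be its Euclidean projection onto $\Theta$. The *ordinary runs* of stage $t$ are made at $\widehat\theta_{t-1}$. The $r$th ordinary run of design $i$ has parameter $\vartheta_{i,r}$ and output $X_{i,r}$. Let $N_{a,t}$ count the data points or ordinary runs of source $a$ through stage $t$.

A vanishing share of the simulation budget pays for *probing rounds*. Round $r$, performed in stage $t$, treats each design $i$ and each coordinate vector $e$. It makes one run at each of

$$\theta'=(1-r^{-2\gamma})\widehat\theta_{t-1}+r^{-2\gamma}\theta^0\qquad\text{and}\qquad\theta'+r^{-2\gamma}r_0e,$$

and records the difference quotient. Both points lie in $\Theta$ by convexity. Averaging the quotients over all rounds so far gives the gradient estimate $\widehat\beta_{i,t}$. One round has normalized cost $\kappa_{\rm pr}=2\dim(\Theta)\sum_i\kappa_i$.

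The performance estimator moves each old output to the current input estimate:

$$\widehat\mu_{i,t}=\frac1{N_{i,t}}\sum_{r=1}^{N_{i,t}}\Big[X_{i,r}+\widehat\beta_{i,t}^{\top}(\bar\theta_t-\vartheta_{i,r})\Big]. \tag{6}$$

To estimate variances, we replace the $r$th value $Y_r$ of a source, either $D_s(\zeta_{s,r})$ or $X_{i,r}$, by $Y_r'=Y_r\mathbf 1\{|Y_r|\le Br^\gamma\}$. Then $\widehat\Sigma_{s,t}$ and $\widehat\sigma_{i,t}^2$ are the empirical covariances of these values, with $1/N_{i,t}$ added to the latter. Substitution gives $\widehat A_t$, the gaps $\widehat\delta_{p,t}$, and the leader $\widehat b_t=\arg\max_i\widehat\mu_{i,t}$. All ties are broken by a fixed rule.

### 4.2 Sequential Allocation of All Budgets

ESBA counts how often each pair has been the hardest comparison and uses these counts as the weights in (4). It needs no optimization solver, and its sampling does not depend on the horizon $T$.

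**Algorithm 1 (ESBA).**

*Initialize.* Take one data point from each stream. Using $\widehat\theta_0$, make one ordinary run of each design and one probing round. Set $\lambda_p=1$ for all $p\in\mathcal P$.

*For $t=1,\dots,T$*, put $\alpha_t=\alpha t^{-\gamma}$ and do the following.

1. Compute $w_t=W(\lambda)$ and $\widehat v_p=v_p(\lambda)$, with $\widehat A_{t-1}$ in place of $A$.
2. Among the pairs containing $\widehat b_{t-1}$, let $p_t$ minimize $\widehat\delta_{p,t-1}^2/\widehat v_p$. Add 1 to $\lambda_{p_t}$.
3. Sample each source $a\in\mathcal A_j$ until its count is
$$N_{a,t}=1+\Big\lfloor\frac1{\kappa_a}\sum_{\ell=1}^t\Big((1-\alpha_\ell)w_{a,\ell}+\frac{\alpha_\ell}{|\mathcal A_j|+1}\Big)\Big\rfloor .$$
4. Raise the number of probing rounds to $1+\lfloor\sum_{\ell\le t}\alpha_\ell/((K+1)\kappa_{\rm pr})\rfloor$, and update the estimates.

*Output* $\widehat b_T$.

These counts satisfy (1).

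## 5 Consistency and Asymptotic Optimality

### 5.1 Consistency

Let $\xi_{i,r}=X_{i,r}-\mu_i(\vartheta_{i,r})$, and let $\bar\xi_{i,t}$ be its average over $r\le N_{i,t}$. Define the remainder $\mathrm{rem}_{i,t}$ by

$$\widehat\mu_{i,t}-\mu_i=\bar\xi_{i,t}+\beta_i^\top(\bar\theta_t-\theta^c)+\mathrm{rem}_{i,t}. \tag{7}$$

**Lemma 2 (Consistency).** Under Assumptions 1–2, almost surely $\widehat\mu_{i,t}\to\mu_i$, $\widehat A_t\to A$, and $\mathrm{rem}_{i,t}=o(t^{-1/2})$. In particular, $\widehat b_t=b$ for all large $t$.

Only the latest input estimate appears in the leading terms of (7). This is why the factor 2 in (5) disappears.

### 5.2 Asymptotic Optimality

**Theorem 3 (Exact joint optimality).** Under Assumptions 1–2, ESBA has the following properties.

1. Almost surely, $\kappa_aN_{a,t}/t\to w_a^*$ for every source $a$ in a relevant group. All three conditions of Theorem 1 therefore hold exactly in the limit.
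2. For every $p\in\mathcal P_b$,
$$\sqrt t\,(\widehat\delta_{p,t}-\delta_p)\Rightarrow\mathcal N\big(0,V_p(w^*)\big),\qquad V_p(w^*)=\delta_p^2/z^*.$$

Lemma 1 also settles the behavior of the original SBA, which is Algorithm 1 of [1]. Write $M_i$ for its simulation counts. SBA simulates the leader if the left side of the global balance equation is smaller than the right side, using the counts and the current estimates. Otherwise it simulates the design with the smallest plug-in value of the ratio in (5), with counts in place of $n^\circ$ and $\bar m$.

**Theorem 4 (SBA without approximation).** Consider a sample path on which SBA's estimates of $\mu_i$, $\sigma_i$ and $g_{ps}$ converge to the true values, and its input counts satisfy $N_{s,t}/t\to n_s^\circ>0$. On this path, $(M_{i,t}/t)_i$ converges to the unique maximizer of (5).

Under the assumptions of [1], almost every path has these properties; see Lemma 3, the proof of Theorem 3, and the input part of the proof of Theorem 4 there.

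### 5.3 Optimal Error Exponents

We next compare ESBA with general procedures. A *procedure* with horizon $T$ takes observations one at a time, subject only to (1) at $t=T$. It chooses each source, and each simulation parameter in $\Theta$, using past observations and independent randomization. It may, for example, collect all data before simulating. It observes only data and outputs, and has no access to the simulator's internal random numbers.

The comparison uses instances near the given one. For a small vector $u=(u_a)_{a\in\mathcal A}$, *instance $u$* is obtained by tilting and renormalizing:

- the law of stream $s$ is multiplied by $\exp(u_s^\top\Sigma_s^{-1/2}D_s(\zeta))$;
- the law of $X_i(\theta)$ is multiplied by $\exp(u_ix/\sigma_i(\theta))$.

Its true input parameter consists of the tilted means of the $D_s$. We write $\mathbb P_u$, $\mu_i^u(\theta)$, $\delta_p^u$ and $z^*(u)$ for its law, mean functions, gaps and optimal rate.

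**Assumption 3** (Light tails and smooth perturbations).

1. $\theta^c$ is interior to $\Theta$, each $\Sigma_s$ is positive definite, and each $\sigma_i(\cdot)$ is positive on $\Theta$.
2. For some $c>0$ and all $s,i$, we have $\mathbb Ee^{c|D_s(\zeta_{s,1})|}<\infty$ and $\sup_\theta\mathbb Ee^{c|X_i(\theta)|}<\infty$.
3. $\mu_i^u(\theta)$ is twice continuously differentiable in $(\theta,u_i)$ for $\theta\in\Theta$ and small $u_i$.

For normal outputs, $\mu_i^u(\theta)=\mu_i(\theta)+u_i\sigma_i(\theta)$. If a stream belongs to an exponential family with sufficient statistic $D_s$, its tilts stay in that family. This covers normal, exponential, Poisson and gamma inputs. For other families, the tilts may leave the parametric model.

We write $x_T\ll y_T$ when $x_T/y_T\to0$.

**Theorem 5 (Optimal exponents).** Suppose Assumptions 1–3 hold.

1. **(All comparisons.)** Let $b$ be unique at $u=0$, and let $T^{-1/2}\ll\epsilon_T\ll T^{-5\gamma}$. For a procedure that reports gap estimates $\widehat\delta_p$, put
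$$Q_T=\sup_{|u|\le T^{-5\gamma}}\mathbb P_u\big(|\widehat\delta_p-\delta_p^u|\ge\epsilon_T\delta_p^u\ \text{ for some }p\in\mathcal P_b\big).$$
Every procedure satisfies
$$\limsup_{T\to\infty}\frac{-\log Q_T}{T\epsilon_T^2}\le\frac{z^*}2 .$$
For ESBA, the limit exists and equals $z^*/2$.

2. **(False selection between close leaders.)** Suppose instead that exactly two designs tie for best at $u=0$. Call a sequence $u_T$ *resolvable* if $|u_T|\ll T^{-5\gamma}$ and the absolute gap $\Delta_T$ between these designs satisfies $\Delta_T\gg T^{-1/2}$. Along every resolvable sequence, ESBA satisfies
$$-\frac1T\log(1-\mathrm{PCS})=(1+o(1))\,\frac{z^*(u_T)}2. \tag{8}$$
Any procedure whose PCS tends to one along all resolvable sequences satisfies (8) with "$\le$" along each of them.

Equation (8) is a rigorous counterpart of the approximation (7) in [1]. It holds for the adaptive procedure and with the larger rate $z^*$.

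A false selection requires a relative error of at least one in some gap. Part 1 therefore gives, at every fixed instance covered by it,

$$1-\mathrm{PCS}\le\exp(-T^{\chi})\quad\text{for every }\chi<1-10\gamma\text{ and all large }T.$$

Linear decay of $\log(1-\mathrm{PCS})$ cannot hold in general together with Theorem 3. Our model contains classical normal R&S with unknown variances, where consistency and convergence to the optimal ratios at every instance force a zero exponent [11, Theorem 1].

## 6 An Illustrative Example

This example shows that the factor 3 is sharp. Let $\epsilon=1/n$ for an integer $n\ge3$. Two streams share one budget and produce $\pm1$ variables with means $\theta_1,\theta_2\in[-1/2,1/2]$, where $\theta^c=0$. All costs and budgets equal one. Let $\omega$ denote an independent fair sign.

- Design 1 returns $1+\epsilon\omega$.
- Design 2 returns the average of $n^2$ variates generated from input distribution 1.
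- Design 3 returns $\epsilon\zeta+\sqrt{1-\epsilon^2}\,\omega$, with $\zeta$ generated from input distribution 2.

Then $b=1$, both gaps equal one, and

$$V_{\{1,2\}}=\frac1{\bar n_1}+\frac{\epsilon^2}{\bar m_1}+\frac{\epsilon^2}{\bar m_2},\qquad V_{\{1,3\}}=\frac{\epsilon^2}{\bar n_2}+\frac{\epsilon^2}{\bar m_1}+\frac1{\bar m_3}.$$

The two-step method equalizes the input variances, so $n_2^\circ=\epsilon^2/(1+\epsilon^2)$. The denominator for design 3 in (5) is then at least $2(1+\epsilon^2)+1$. Hence $z_{\rm SBA}<1/3$.

The feasible choice $\bar n_2=\bar m_1=\bar m_2=\epsilon$ gives

$$z^*\ge\Big(\frac1{1-2\epsilon}+2\epsilon\Big)^{-1},$$

which tends to one as $\epsilon\to0$. At $\epsilon=0.01$, the ratio $z^*/z_{\rm SBA}$ already exceeds $2.88$. A little more data from stream 2 nearly removes the input variance from the comparison that is hard to simulate, and the two-step method cannot see this benefit.

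## 7 Conclusion

ESBA learns the exact joint allocation of several input budgets and a simulation budget. Its corrected estimator removes the first-order cost of simulating while data are still arriving, and its error exponents are optimal in the sense of Theorem 5. The results are asymptotic, and we report no simulation experiments. We have not determined the best false selection exponent with three or more nearly tied leaders, or with common random numbers.

## References

[1] Y. Wang and E. Zhou. Ranking and selection with simultaneous input data collection. arXiv:2503.11773, 2025.

[2] C.-H. Chen, J. Lin, E. Yücesan, and S. E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 2000.

[3] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

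[4] Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 2023.

[5] D. Wu and E. Zhou. Ranking and selection under input uncertainty: A budget allocation formulation. *Winter Simulation Conference*, 2017.

[6] J. Xu, P. W. Glynn, and Z. Zheng. Joint resource allocation for input data collection and simulation. *Winter Simulation Conference*, 2020.

[7] D. Wu, Y. Wang, and E. Zhou. Data-driven ranking and selection under input uncertainty. *Operations Research*, 2024.

[8] Y. Wang and E. Zhou. Input data collection versus simulation: Simultaneous resource allocation. *Winter Simulation Conference*, 2023.

[9] E. Song and T. Kim. Optimizing input data collection for ranking and selection. arXiv:2502.16659, 2025.

[10] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[11] Z. Li and Y. Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

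[12] T. Liu and E. Zhou. Online quantification of input model uncertainty by two-layer importance sampling. arXiv:1912.11172, 2019.

[13] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.

[14] R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[15] C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

[16] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[17] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016.

[18] M. Kato, K. Ariu, M. Imaizumi, M. Nomura, and C. Qin. Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469, 2022.

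[19] K. Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.

[20] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Technical Proofs

The positive constants $c$ and $C$ may change from line to line. We write $\bar\lambda=\lambda/|\lambda|$.

### A.1 Proof of Lemma 1

If $\lambda_p>0$, then

$$v_p(\lambda)=\sum_j\rho_j\sum_{a\in\mathcal A_j}\frac{A_{pa}}{R_a},\qquad \frac{A_{pa}}{R_a}\le\sqrt{\frac{A_{pa}}{\lambda_p}}. \tag{9}$$

Hence $v_p$ is jointly continuous in $(\lambda,A)$ on $\{\lambda_p>0\}$, including at points where some $R_a$ vanishes. The map $W$ is jointly continuous on groups with $\rho_j>0$. Both are unchanged when $\lambda$ is rescaled, while $\phi$ is continuous and homogeneous of degree one. Since $W(\lambda)\in\mathcal W$,

$$\max_{p\in\mathcal P_b}v_p(\lambda)/\delta_p^2\ge1/z^*. \tag{10}$$

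*Part 1.* Put $\lambda'=\lambda+he_p$. Then

$$\phi(\lambda')=\sum_q\lambda_qV_q(W(\lambda'))+hv_p(\lambda')\ge\phi(\lambda)+hv_p(\lambda').$$

Also $R_a(\lambda)\le R_a(\lambda')\le(1+h/\lambda_p)^{1/2}R_a(\lambda)$. So (9) gives $v_p(\lambda')\ge(1+h/\lambda_p)^{-1/2}v_p(\lambda)$.

*Part 2.* For a certificate,

$$\phi(\lambda)\le\sum_p\lambda_pV_p(w^*)\le\sum_p\lambda_p\delta_p^2/z^*\le\phi(\lambda),$$

so equality holds throughout. The first equality gives $w^*=W(\lambda)$ on groups with $\rho_j>0$, which include $\mathcal A_0$. Since $z^*>0$, each design has $w_i^*>0$. Thus $R_i>0$, which forces $\lambda_{\{b,i\}}>0$ for $i\ne b$. Every relevant group then has $\rho_j>0$. The second equality gives $V_p(w^*)=\delta_p^2/z^*$ on $\mathcal P_b$.

*Part 3.* By part 1, $\phi(\lambda^{r+1})-\phi(\lambda^r)\ge(1-o(1))h_r\delta_{p_r}^2/z^*$. Summing and dividing by $|\lambda^r|$ gives

$$\phi(\bar\lambda^r)\ge\sum_p\bar\lambda_p^r\delta_p^2/z^*-o(1).$$

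Every limit point is therefore a certificate. Part 2 and the continuity of $W$ finish the proof. ∎

### A.2 Proof of Theorem 1

Start with unit weights on $\mathcal P_b$, and repeatedly add one to a pair attaining the maximum in (10). The weight of the chosen pair tends to infinity, so Lemma 1(3) shows that a certificate $\lambda$ exists. Lemma 1(2) gives uniqueness and rate balance.

Rescale $\lambda$ so that $\rho_0=1$. For $i\ne b$, the identity $w_i^*=R_i$ becomes

$$\lambda_{\{b,i\}}=\kappa_i\bar m_i^2/\sigma_i^2. \tag{11}$$

Given (11), the identity $w_b^*=R_b$ is global balance, and $w_s^*\propto R_s$ is input balance.

Conversely, let $w$ satisfy the conditions, and define $\lambda$ on $\mathcal P_b$ by (11). Global and input balance give $w=W(\lambda)$ on the relevant groups. Rate balance then gives $\phi(\lambda)=\sum_p\lambda_p\delta_p^2/z(w)$. So $\lambda$ is a certificate, and $w$ is optimal by Lemma 1(2). ∎

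### A.3 Proof of Theorem 2

With minima taken over feasible allocations, put

$$I=\min_{\bar n}\max_{p\in\mathcal P_b}\frac{\sum_sg_{ps}/\bar n_s}{\delta_p^2},\qquad H=\min_{\bar m}\max_{i\ne b}\frac{\sigma_i^2/\bar m_i+\sigma_b^2/\bar m_b}{\delta_{bi}^2}.$$

Then $1/z^*\ge\max(I,H)$. Since $n^\circ$ attains $I$, we have $1/z_{\rm SBA}\le2I+H\le3/z^*$. Section 6 shows that 3 is sharp.

The two-step allocation $w^\circ$ satisfies $\delta_p^2/V_p(w^\circ)\ge z_{\rm SBA}$ on $\mathcal P_b$, strictly for a pair with some $g_{ps}>0$. Hence $z^*\ge z_{\rm SBA}$. If equality held, $w^\circ$ would be optimal for (3) and would violate rate balance. ∎

### A.4 Proof of Lemma 2

Every count at stage $t$, including the number of probing rounds, lies between $c(t+1)^{1-\gamma}$ and $C(t+1)$. It grows by at most $C$ per stage.

We use finitely many scalar noise sequences, each indexed by its own count $r$.

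- *Type I:* the $\xi_{i,r}$ and the coordinates of $D_s(\zeta_{s,r})-\theta_s^c$.
- *Type II:* the difference quotients and the entries of $Y_r'$ and $Y_r'Y_r'^\top$, each minus its conditional mean.

Each is a martingale difference sequence with respect to the history just before its $r$th term is drawn. Type I terms have uniformly bounded conditional variances. So do type II terms after division by $r^{2\gamma}$.

Let $\mathcal G(t,L)$ be the event that, for each sequence and each $n$ up to its count at stage $t$, the $n$th partial sum is at most

$$\sqrt{nL}+L\quad\text{(type I)},\qquad n^{2\gamma}(\sqrt{nL}+L)\quad\text{(type II)}$$

in absolute value. Note that $\mathcal G(T,L)\subseteq\mathcal G(t,L)$ for $t\le T$.

**Lemma 3.** Let $L\ge1$ and $\eta_t=(Lt^{2\gamma-1})^{1/2}\le1$. On $\mathcal G(t,L)$,

$$|\bar\theta_t-\theta^c|+|\bar\xi_{i,t}|\le C\eta_t,\qquad |\mathrm{rem}_{i,t}|\le C\eta_t\big(t^{2\gamma}\eta_t+t^{-9\gamma/5}\big).$$

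If $t\to\infty$ and $t^{2\gamma}\eta_t\to0$, then, uniformly on $\mathcal G(t,L)$,

$$\widehat\mu_{i,t}\to\mu_i,\qquad\widehat A_t\to A,\qquad \frac1{N_{i,t}}\sum_{r\le N_{i,t}}\sigma_i^2(\vartheta_{i,r})\to\sigma_i^2.$$

**Proof.** Every count $n$ at stage $t$ satisfies $L/n\le C\eta_t^2$. Type I averages are therefore $O(\eta_t)$, and type II averages are $O(t^{2\gamma}\eta_t)$.

Projection is nonexpansive and $\Theta$ is bounded, so $|\widehat\theta_\ell-\theta^c|^2\le CL(\ell+1)^{\gamma-1}$ for $0\le\ell\le t$. Each $\widehat\theta_\ell$ is used at most $C$ times. Hence

$$\frac1{N_{i,t}}\sum_{r\le N_{i,t}}|\vartheta_{i,r}-\theta^c|^2\le Ct^{\gamma-1}L\sum_{\ell=1}^t\ell^{\gamma-1}\le C\eta_t^2. \tag{12}$$

The same bound holds for the estimates $\widehat\theta$ used in the probing rounds.

Because the gradient is Lipschitz, a quotient from round $r$ has conditional mean within $C(r^{-2\gamma}+|\widehat\theta-\theta^c|)$ of the corresponding coordinate of $\beta_i$. Averaging, and using $2\gamma(1-\gamma)\ge9\gamma/5$, gives

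$$|\widehat\beta_{i,t}-\beta_i|\le C(t^{2\gamma}\eta_t+t^{-9\gamma/5}).$$

Let $\bar\vartheta$ be the average of the $\vartheta_{i,r}$. Taylor's formula and (12) give

$$\mathrm{rem}_{i,t}=(\widehat\beta_{i,t}-\beta_i)^\top(\bar\theta_t-\bar\vartheta)+O(\eta_t^2),\qquad|\bar\theta_t-\bar\vartheta|\le C\eta_t.$$

This proves the remainder bound and the convergence of $\widehat\mu_{i,t}$ and $\widehat\beta_{i,t}$.

By uniform integrability, truncation changes the first two conditional moments of $Y_r$ by a uniform $o(1)$ as $r\to\infty$. By (12) and uniform continuity on $\Theta$, the averages of $\mu_i$, $\mu_i^2$ and $\sigma_i^2$ over the points $\vartheta_{i,r}$ tend to their values at $\theta^c$. The type II bounds now give $\widehat\sigma_{i,t}\to\sigma_i$ and $\widehat\Sigma_{s,t}\to\Sigma_s$. ∎

By the $L^2$ martingale convergence theorem and Kronecker's lemma, the partial sums are almost surely $o(\sqrt n\log n)$ for type I and $o(n^{2\gamma}\sqrt n\log n)$ for type II. So, almost surely, $\mathcal G(t,t^\gamma)$ holds for all large $t$.

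For $L=t^\gamma$, we have $\eta_t=t^{(3\gamma-1)/2}$ and $t^{2\gamma}\eta_t\to0$. Since $\gamma<1/10$, Lemma 3 gives consistency and

$$\mathrm{rem}_{i,t}=O(t^{5\gamma-1}+t^{-1/2-3\gamma/10})=o(t^{-1/2}).\qquad∎$$

### A.5 Proof of Theorem 3

The next lemma is deterministic. It allows a different sample path for each horizon, which we need in Section A.7.

**Lemma 4.** For each $T$, take a path of ESBA. Suppose that

$$\max_{t_T\le t\le T}\big(|\widehat\mu_t-\mu|+|\widehat A_t-A|\big)\to0$$

for some integers $t_T\to\infty$ with $t_T=o(T)$.

1. If $b$ is unique, then $\kappa_aN_{a,T}/T\to w_a^*$ on the relevant groups.
2. If exactly the two designs in $p$ tie for best, then $\kappa_aN_{a,T}/T\to W_a(e_p)$ whenever $A_{pa}>0$.

**Proof.** Take $T$ large, and let $\lambda_t$ be the weights at the start of stage $t$. Then $|\lambda_t|=t+|\mathcal P|-1$. For $t_T<t\le T$, the estimated coefficients are bounded, and the estimated simulation variances are bounded away from zero. In particular, the plug-in value of $\rho_0(\bar\lambda_t)$ is at least $c$. So (9) gives

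$$c\Big(\sum_{q'\ni i}\bar\lambda_{q',t}\Big)^{-1/2}\le\widehat v_q\le C\bar\lambda_{q,t}^{-1/2}\qquad\text{for }i\in q\in\mathcal P. \tag{13}$$

*Part 1.* After stage $t_T$ the leader is $b$, so the total weight outside $\mathcal P_b$ stays below $2t_T$. If $q\in\mathcal P_b$ is chosen, then $\widehat v_{q'}\le C\widehat v_q$ for all $q'\in\mathcal P_b$. Apply the lower bound in (13) to the inferior member of $q'$, and the upper bound to $q$. This gives

$$\lambda_{q,t}\le C(\lambda_{q',t}+t_T).$$

Weights never decrease. By considering the last time $q$ was chosen, we obtain the same inequality, with a larger $C$, for all $q,q'\in\mathcal P_b$ and $t_T<t\le T$. Summing over $q$ shows that, for some constant $C_1$,

$$\bar\lambda_{q',t}\ge c\qquad\text{for all }q'\in\mathcal P_b\text{ and }C_1t_T\le t\le T.$$

In this range, uniform continuity gives $\widehat v_q=v_q(\lambda_t)+o(1)$ on $\mathcal P_b$, and these values are bounded. The choice of $p_t$, (10), and Lemma 1(1) then yield

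$$\phi(\lambda_{t+1})-\phi(\lambda_t)\ge\delta_{p_t}^2/z^*-o(1),$$

uniformly in $t$, where $\phi$ uses the true coefficients. Summing gives, uniformly for $\sqrt{Tt_T}\le t\le T$,

$$\phi(\bar\lambda_t)\ge\sum_{q\in\mathcal P_b}\bar\lambda_{q,t}\delta_q^2/z^*-o(1),\qquad\sum_{q\notin\mathcal P_b}\bar\lambda_{q,t}=o(1).$$

Every limit point of such $\bar\lambda_t$ is a certificate. By Lemma 1(2) and the joint continuity of $W$, we get $w_t\to w^*$ on the relevant groups, uniformly in this range. The formula for $N_{a,T}$ gives the claim.

*Part 2.* After stage $t_T$ the leader belongs to $p$, so $p$ is always a candidate in step 2. Its index $\widehat\delta_p^2/\widehat v_p$ is $o(1)$ by (13). Any other candidate $q$ has an estimated gap bounded away from zero, so its index is at least $c\bar\lambda_{q,t}^{1/2}$. Such a pair is chosen only when $\bar\lambda_{q,t}=o(1)$.

Thus $\lambda_{q,t}\le t_T+2+o(1)t$ for all $q\ne p$. It follows that $\bar\lambda_t\to e_p$ uniformly for $\sqrt{Tt_T}\le t\le T$, and we conclude as before. ∎

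Lemma 2 and Lemma 4(1), applied to one path with $t_T=\lceil\sqrt T\rceil$, prove part 1 of Theorem 3.

For part 2, we first record an expansion valid for any pair $p=\{i,k\}$. Put

$$Z_i(n)=\sum_{r\le n}\xi_{i,r},\quad Z_k(n)=-\sum_{r\le n}\xi_{k,r},\quad Z_s(n)=(\beta_{i,s}-\beta_{k,s})^\top\sum_{r\le n}\big(D_s(\zeta_{s,r})-\theta_s^c\big),$$

and $Z_l=0$ for the other designs. By (7),

$$\widehat\delta_{p,t}-\delta_p=\sum_a\frac{Z_a(N_{a,t})}{N_{a,t}}+\mathrm{rem}_{i,t}-\mathrm{rem}_{k,t}. \tag{14}$$

Now let $p\in\mathcal P_b$. Terms with $A_{pa}=0$ vanish almost surely, and the other sources have $w_a^*>0$. Define

$$\Xi_t=\sum_{a:A_{pa}>0}\frac{\kappa_a}{w_a^*}Z_a(N_{a,t}).$$

The sample sizes and simulation parameters of a stage are fixed before it begins, so $\Xi_t$ is a martingale. By part 1 and Lemma 3, its predictable variation satisfies, almost surely,

$$\frac{\langle\Xi\rangle_t}{t}\to\sum_{a:A_{pa}>0}\Big(\frac{\kappa_a}{w_a^*}\Big)^2\cdot\frac{w_a^*}{\kappa_a}\cdot\frac{A_{pa}}{\kappa_a}=V_p(w^*). \tag{15}$$

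Each increment is a sum of boundedly many terms with uniformly integrable squares, so the Lindeberg condition holds. Under that condition and (15), the martingale central limit theorem [20, Corollary 3.1] gives $\Xi_t/\sqrt t\Rightarrow\mathcal N(0,V_p(w^*))$.

Finally, $\mathbb EZ_a(N_{a,t})^2\le Ct$. So (14), Lemma 2 and part 1 give $\sqrt t(\widehat\delta_{p,t}-\delta_p)=\Xi_t/\sqrt t+o_P(1)$. ∎

### A.6 Proof of Theorem 4

Consider the auxiliary problem in which each stream forms its own group and $A_{ps}=2g_{ps}/n_s^\circ$. Then (3) becomes (5). The proofs in Sections A.1 and A.2 apply to these coefficients, and we use $R$, $W$ and $v$ for this problem.

Follow SBA one replication at a time, starting late enough that the leader is always $b$. Put $\lambda_{\{b,i\}}=\kappa_iM_i^2/\sigma_i^2$, so that $R_i=\kappa_iM_i$ for $i\ne b$. The global balance test has two consequences:

- $\kappa_bM_b$ increases only when $\kappa_bM_b\le(1+o(1))R_b$.
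- $R_b$ increases only when $R_b\le(1+o(1))\kappa_bM_b$.

Both quantities are nondecreasing with bounded increments, since $R_b$ is a weighted Euclidean norm of the inferior counts. At least one diverges, and the two inequalities force the other to diverge too. Comparing each with its value at its last increase gives $\kappa_bM_b/R_b\to1$.

During stage $t$ we have $\sum_i\kappa_iM_i=t+O(1)$. Hence

$$\kappa_iM_i/t=(1+o(1))W_i(\lambda)\qquad\text{for all }i\in\mathcal K. \tag{16}$$

Since $v_p\ge c$, SBA's index for a pair $p\in\mathcal P_b$ equals $(1+o(1))\,t\delta_p^2/v_p(\lambda)$. By (10), whenever an inferior design $i$ is simulated, its pair satisfies $v_p(\lambda)/\delta_p^2\ge(1-o(1))/z_{\rm SBA}$.

The relative increase of that pair's weight is $(2M_i+1)/M_i^2$. This tends to zero, because a design simulated only finitely often is eventually never chosen. Lemma 1(3) and (16) finish the proof. ∎

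### A.7 Proof of Theorem 5

For all sufficiently small $u$, the tilted laws have a common bound on an exponential moment. Their mean functions have uniformly Lipschitz gradients. Their output variances equal $\sigma_i(\theta)\,\partial_{u_i}\mu_i^u(\theta)$, which is jointly continuous. Hence Lemma 3 holds uniformly over these instances, each with its own true values.

Martingale differences with uniformly bounded conditional exponential moments obey Bernstein's inequality: their $n$th partial sum exceeds $x$ in absolute value with probability at most $2\exp(-c\min\{x^2/n,x\})$. Apply this to each noise sequence, dividing type II terms by $n^{2\gamma}$. A union bound gives

$$\mathbb P_u\big(\mathcal G(T,L)^c\big)\le CTe^{-cL}. \tag{17}$$

Below, $A$, $V$, $W$, $\phi$ and $w^*$ refer to $u=0$.

**Lemma 5.** Let $T^{-1/2}\ll x_T\ll T^{-5\gamma}$. In case 1 of Theorem 5, let $p\in\mathcal P_b$ and $w=w^*$. In case 2, let $p$ be the tied pair and $w=W(e_p)$. Uniformly over $|u|\le T^{-5\gamma}$, ESBA satisfies

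$$\mathbb P_u\big(|\widehat\delta_{p,T}-\delta_p^u|\ge x_T\big)\le\exp\Big(-(1+o(1))\frac{Tx_T^2}{2V_p(w)}\Big).$$

In case 2, the same bound holds for $\mathbb P_u(\widehat b_T\notin p)$.

**Proof.** Take $L=T^{1+\gamma}x_T^2$ and $\mathcal G=\mathcal G(T,L)$. By (17), $(Tx_T^2)^{-1}\log\mathbb P_u(\mathcal G^c)\to-\infty$, so we may work on $\mathcal G$.

For $T^{1-\gamma}\le t\le T$, we have $t^{4\gamma}\eta_t^2\le T^{8\gamma}x_T^2\to0$. By Lemma 3, the estimates over this range tend uniformly to the parameters of instance $0$. In case 2, this gives $\widehat b_T\in p$ for large $T$.

Lemma 4 applies to every choice of instances and paths in $\mathcal G$. So $\kappa_aN_{a,T}/T\to w_a>0$ uniformly whenever $A_{pa}>0$.

Now use (14) for instance $u$. Since $\eta_T=T^{3\gamma/2}x_T$, the remainders are

$$O(T^{5\gamma}x_T^2+T^{-3\gamma/10}x_T)=o(x_T).$$

If $A_{ps}=0$, then $\beta_{i,s}=\beta_{k,s}$ at $u=0$, because $\Sigma_s$ is positive definite. At instance $u$ their difference is $O(|u|)$, so this stream contributes $O(T^{-5\gamma}\eta_T)=o(x_T)$.

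The event in the lemma therefore implies, for at least one choice of signs,

$$\Xi:=\sum_{a:A_{pa}>0}\pm\frac{\kappa_a}{w_a}Z_a(N_{a,T})\ge(1-o(1))Tx_T.$$

For fixed signs, $\Xi$ is a martingale sum over at most $CT$ observations. As in (15), $\langle\Xi\rangle=(1+o(1))TV_p(w)$ on $\mathcal G$. Expanding the conditional cumulant generating functions gives, for small $h>0$,

$$\mathbb E_u\exp\big(h\Xi-h^2\langle\Xi\rangle/2-CTh^3\big)\le1.$$

Take $h=x_T/V_p(w)$, apply Markov's inequality, and sum over the finitely many sign choices. ∎

**Lemma 6.** Fix a procedure and a vector $y$. Let $u_T\to0$, $x_T\to0$ and $Tx_T^2\to\infty$. Let $E_T$ be events with $\liminf\mathbb P_{u_T}(E_T)>0$, on which $\sum_a\widetilde N_a|y_a|^2\le(I+o(1))T$. Then

$$\log\mathbb P_{u_T+x_Ty}(E_T)\ge-(I/2+o(1))Tx_T^2.$$

**Proof.** The log likelihood ratio $\Lambda$ of $\mathbb P_{u_T}$ to $\mathbb P_{u_T+x_Ty}$ is a sum over at most $CT$ observations. The tilts are standardized, so each source's cumulant generating function has Hessian $\mathrm{Id}+O(|u|)$, uniformly in the simulation parameter.

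Under $\mathbb P_{u_T}$, a term from source $a$ thus has conditional mean $(|y_a|^2/2+o(1))x_T^2$ and conditional variance $O(x_T^2)$. The centered sum has variance $O(Tx_T^2)$. By Chebyshev's inequality, $\Lambda\le(I/2+o(1))Tx_T^2$ on $E_T$, outside an event of vanishing probability. The claim follows from $\mathbb P_{u_T+x_Ty}(E_T)=\mathbb E_{u_T}[e^{-\Lambda}\mathbf 1_{E_T}]$. ∎

For a pair $p=\{i,k\}$, let $f$ be the gradient of $u\mapsto\delta_{ik}^u$ at zero. Its blocks are $f_i=\sigma_i$, $f_k=-\sigma_k$ and $f_s=\Sigma_s^{1/2}(\beta_{i,s}-\beta_{k,s})$, and the others vanish. Thus $\kappa_a|f_a|^2=A_{pa}$.

**Proof of part 1.** Apply Lemma 5 to each $p\in\mathcal P_b$, with $x_T=\epsilon_T\inf_{|u|\le T^{-5\gamma}}\delta_p^u$. Since $\delta_p^2/V_p(w^*)=z^*$, a union bound gives $-\log Q_T\ge(1+o(1))T\epsilon_T^2z^*/2$ for ESBA.

Now take any procedure, and fix $\tau\in(0,1)$. Round each share $\kappa_a\widetilde N_a/T$ up to the next strictly larger multiple of $\tau$, obtaining a vector $w'>0$. For each $p\in\mathcal P_b$, also record whether $\widehat\delta_p\le\delta_p$.

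This record takes values in a finite set that does not depend on $T$. Some value therefore has $\mathbb P_0$-probability at least $c$. After splitting the horizons into finitely many subsequences, we may assume this value is the same for all $T$. Let $E_T$ be the event that it occurs.

By (1), the group sums of $w'$ are at most $1+\tau'$, where $\tau'=(|\mathcal A|+1)\tau$. So $w'/(1+\tau')$ is dominated by an allocation, and some $p\in\mathcal P_b$ has $\delta_p^2/V_p(w')\le(1+\tau')z^*$. For this pair, put

$$y_a=\frac{(1+\tau)\delta_p\,\kappa_af_a}{w_a'V_p(w')}.$$

Then $f^\top y=(1+\tau)\delta_p$, and on $E_T$,

$$\frac1T\sum_a\widetilde N_a|y_a|^2\le\sum_a\frac{w_a'|y_a|^2}{\kappa_a}=\frac{(1+\tau)^2\delta_p^2}{V_p(w')}\le(1+\tau)^2(1+\tau')z^*.$$

Take $u=\epsilon_Ty$ if $\widehat\delta_p\le\delta_p$ on $E_T$, and $u=-\epsilon_Ty$ otherwise. For large $T$, we have $|u|\le T^{-5\gamma}$, and on $E_T$,

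$$|\widehat\delta_p-\delta_p^u|\ge(1+\tau+o(1))\epsilon_T\delta_p\ge\epsilon_T\delta_p^u.$$

Hence $Q_T\ge\mathbb P_u(E_T)$. Apply Lemma 6 with $u_T=0$, and let $\tau\to0$. ∎

**Proof of part 2.** Let $p=\{i,k\}$ be the tied pair, and put $v^*=\phi(e_p)=V_p(W(e_p))$. We first show that

$$z^*(u_T)=(1+o(1))\Delta_T^2/v^*. \tag{18}$$

Keeping only the comparison $p$ in (3) gives the upper bound, because $\phi(e_p)$ is continuous in $A$. For a fixed strictly positive allocation $w$, the pair $p$ attains the minimum in (3) for large $T$. Thus $z^*(u_T)\ge(1+o(1))\Delta_T^2/V_p(w)$. Letting $w\to W(e_p)$ proves (18).

A false selection by ESBA implies $\widehat b_T\notin p$ or $|\widehat\delta_{p,T}-\delta_p^{u_T}|\ge\Delta_T$. Since $\Delta_T=O(|u_T|)$, Lemma 5 applies with $x_T=\Delta_T$. Together with (18), it gives "$\ge$" in (8). In particular, the PCS of ESBA tends to one along every resolvable sequence.

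It remains to prove "$\le$" for any procedure with that property. After splitting into two subsequences, assume $\delta_{ik}^{u_T}=\Delta_T$. For $a\in\mathcal A_j$, put

$$y_a=\frac{\rho_j(e_p)\sqrt{\kappa_a}}{v^*}\cdot\frac{f_a}{|f_a|},$$

with $y_a=0$ when $f_a=0$. Then $f^\top y=\sum_j\rho_j(e_p)^2/v^*=1$. However the procedure samples, (1) gives

$$\sum_a\widetilde N_a|y_a|^2\le\sum_j\frac{\rho_j(e_p)^2}{(v^*)^2}\sum_{a\in\mathcal A_j}\kappa_a\widetilde N_a\le\frac{T+C_0}{v^*}.$$

Fix $\tau>0$ and let $u_T'=u_T-(1+\tau)\Delta_Ty$. Then $\delta_{ik}^{u_T'}=-(\tau+o(1))\Delta_T$, so $u_T'$ is resolvable and has best design $k$. The event $E_T$ that the procedure selects $k$ therefore satisfies $\mathbb P_{u_T'}(E_T)\to1$. Lemma 6 gives

$$\log\mathbb P_{u_T}(E_T)\ge-\Big(\frac{(1+\tau)^2}{2v^*}+o(1)\Big)T\Delta_T^2.$$

At $u_T$, the event $E_T$ is a false selection. Letting $\tau\to0$ and using (18) completes the proof. ∎
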